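\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\mathrm{col}}

\begin{document}
\title{Generalized Separable Approximation of Nonnegative Matrices:\\
A Sharp Threshold at Relative Error One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized separable nonnegative matrix factorization (GS-NMF), introduced by Pan and Gillis, approximates a matrix $M$ by $M(:,\K_1)P_1+P_2M(\K_2,:)$ with $P_1,P_2\geq 0$. We determine how many columns and rows it needs, in the worst case over matrices of arbitrary size and nonnegative rank at most $r$, to reach a fixed relative Frobenius error $\epsilon$. As $r\to\infty$, the answer is $\exp(\Theta(\sqrt r\log r))$ for $1/3<\epsilon<1$, and $\exp(\Theta(r))$ for $0<\epsilon<1/3$. Separable NMF needs $\exp(\Theta(r))$ columns for every $0<\epsilon<1$. When it may choose between $M$ and $M^T$, the threshold is $1/\sqrt2$ instead of $1/3$. We also find, for every number of columns and rows and up to absolute constants, the worst-case fraction of $\|M\|_F^2$ that GS-NMF explains. With $r$ of them, or any fixed higher power of $r$, this fraction is $\Theta(r^{-1/3})$. The hard matrices are explicit, and they also limit the convex model for GS-NMF. The matching guarantees are attained by sampling columns and rows according to their squared norms.
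\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), a matrix $M\in\R^{m\times n}_+$ is approximated by a product $WH$ with $W\in\R^{m\times r}_+$ and $H\in\R_+^{r\times n}$. The smallest $r$ for which $M=WH$ is possible is the nonnegative rank, $\rank_+(M)$. Separable NMF takes the columns of $W$ among those of $M$, which makes the factors easy to interpret and the exact problem tractable~\cite{AGKM}. Pan and Gillis~\cite{PG} proposed to use rows of $M$ as well. Their model, generalized separable NMF (GS-NMF), uses approximations of the form
\begin{equation}\label{eq:gs}
F=M(:,\K_1)P_1+P_2M(\K_2,:),\qquad P_1\geq0,\quad P_2\geq 0.
\end{equation}
We call the selected columns and rows \emph{anchors}.

Pan and Gillis exhibit matrices that six anchors reproduce exactly, although a separable decomposition needs all the columns or all the rows. They also apply GS-NMF to documents and images that do not satisfy the model. There, its error usually lies between those of NMF and of separable NMF. This raises the question of how much of the gap to NMF could be closed, either by selecting the anchors better or by allowing more of them. We answer this question in the worst case.

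\begin{defn}
Let $M\neq0$ be nonnegative. A matrix $F$ \emph{explains} the fraction
\[
\phi(M,F)=1-\frac{\|M-F\|_F^2}{\|M\|_F^2}
\]
of $M$. We denote by $\phi_s(M)$ the maximum of $\phi(M,F)$ over the matrices~\eqref{eq:gs} with $|\K_1|+|\K_2|\leq s$, and by $\phi_s^{\col}(M)$ the same maximum with $\K_2=\emptyset$. Finally,
\[
\Phi(r,s)=\inf\{\phi_s(M)\;:\;M\neq 0,\ \rank_+(M)\leq r\},
\]
where the dimensions of $M$ are arbitrary.
\end{defn}

A relative error $\epsilon$ corresponds to an explained fraction $1-\epsilon^2$. This relative error is the one reported in the experiments of~\cite{PG}. The definition of an \emph{exact} GS decomposition in~\cite{PG} also asks that $P_1$ and $P_2$ contain identity blocks. As in those experiments, we do not impose this. Our impossibility results remain true if it is imposed; our guarantees are for~\eqref{eq:gs} as written.

Throughout, $r\geq2$ and $s\geq1$ are integers, and
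\begin{equation}\label{eq:tau}
\tau=1+\frac{\ln s}{\ln r},\qquad \delta=\Big(\frac{\tau^2}{r}\Big)^{1/3}.
\end{equation}
Note that $r^\tau=rs$. We write $J$ for an all-ones matrix, $[d]=\{1,\dots,d\}$, $\one[\cdot]$ for an indicator, and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product.

\subsection{Related problems}

If the weights may be negative, $r$ columns reproduce any matrix of rank $r$. Column selection is then well understood, both for additive~\cite{FKV} and for relative error~\cite{GS}. The obstructions in this paper are therefore due to the sign constraints.

Column selection with nonnegative weights appears in the nonnegative CX decomposition~\cite{HMT}. Blum, Har-Peled and Raichel~\cite{BHR}, and Van Buskirk, Raichel and Ruozzi~\cite{VRR}, give algorithms that compete with the best subset of points for approximating a convex or a conic hull. It is classical that this subset can have size exponential in the dimension; see the sphere example in~\cite{BHR}. Our bounds for columns alone are Frobenius-norm versions of this fact, and we include them for comparison. Co-separable NMF~\cite{PN} selects both columns and rows, but combines them in a product. For the sum~\eqref{eq:gs}, the closest result we know of is the compression example of~\cite{PG}, which describes the best case.

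Several of our tools are standard. We use squared-norm sampling and its variance bound~\cite{FKV,DKM}, Maurey's empirical method~\cite{Pisier}, the link between clustering and nonnegative orthogonal factors~\cite{DLPP}, and the inequality behind the nonnegative nuclear norm bound of Fawzi and Parrilo~\cite{FP}. One hard matrix is built from the polynomial set systems of~\cite{NW}. Another is the sum of the index function of one-way communication complexity~\cite{KNR} and its transpose.

\subsection{Outline and contribution of the paper}

In Section~\ref{sec:hard}, we construct matrices of nonnegative rank at most $r$ that no small set of anchors approximates well. The same proofs apply to the convex model of~\cite{PG}.

In Section~\ref{sec:algo}, we prove matching guarantees. The main step splits any NMF into two parts, one whose columns fall approximately into few clusters and one whose rows do. Here ``few'' means $r^{O(\sqrt r)}$, whereas clustering a single side can require $\exp(\Omega(r))$ clusters. As a consequence, on every nonnegative matrix, $r^{O(\sqrt r)}$ random anchors explain on average at least $8/9$ of what a rank-$r$ NMF explains, up to an arbitrarily small additive constant.

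In Section~\ref{sec:main}, we combine the two sides. Theorem~\ref{th:all} shows that
\[
\Phi(r,s)=\Theta\big(\min\{s/r,\ \delta,\ 1\}\big)
\]
for all $r$ and $s$. Theorem~\ref{th:plateau} shows that $\Phi(r,s)\to 8/9$ in the whole range $\sqrt r\ln r\ll\ln s\ll r$. Theorem~\ref{th:number} gives the number of anchors needed for a fixed error, as summarized in Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Anchors allowed & $0<\epsilon<\frac13$ & $\frac13<\epsilon<\frac1{\sqrt2}$ & $\frac1{\sqrt2}<\epsilon<1$\\ \hline
Columns only & $r$ & $r$ & $r$\\
Columns only or rows only, whichever is better & $r$ & $r$ & $\sqrt r\ln r$\\
Columns and rows (GS-NMF) & $r$ & $\sqrt r\ln r$ & $\sqrt r\ln r$\\ \hline
\end{tabular}
\caption{Order of the \emph{logarithm} of the number of anchors needed to reach relative error $\epsilon$ on all matrices of nonnegative rank at most $r$, for fixed $\epsilon$ and $r\to\infty$.\label{tab}}
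\end{table}

\section{Matrices Far from Being Generalized Separable}\label{sec:hard}

Let us first describe a certificate that handles all choices of anchors at once.

\begin{defn}
Let $M\in\R_+^{m\times n}$ be a nonzero matrix whose columns have the same $\ell_2$ norm, and let $\beta\geq0$. A matrix $T\in\R^{m\times n}_+$ is a \emph{$\beta$-certificate} for $M$ if, for each $l$, the inequality
\[
\ip{M(:,l)}{M(:,j)-T(:,j)}\leq 0
\]
fails for at most $\beta^2n$ indices $j$.
\end{defn}

As in~\cite{PG}, we write~\eqref{eq:gs} as $F=MX+YM$ by padding $P_1$ and $P_2$ with zeros. We measure the size of such a pair by
\[
\nu(X,Y)=\frac1{\sqrt n}\Big(\sum_l\|X(l,:)\|_2+\sum_l\|Y(:,l)\|_2\Big).
\]

\begin{lemma}\label{lem:cert}
Let $T$ be a $\beta$-certificate for $M$, and let $\gamma=\|T\|_F^2/\|M\|_F^2$. Then $\phi_s^{\col}(M)\leq\gamma+2\beta s$. If $M$ and $T$ are symmetric, then $\phi_s(M)\leq\gamma+2\beta s$ and, for all $X,Y\geq0$,
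\begin{equation}\label{eq:cert}
\phi(M,MX+YM)\leq\gamma+2\beta\,\nu(X,Y).
\end{equation}
\end{lemma}
\begin{proof}
Normalize so that $\|M\|_F=1$. Each column of $M$ then has norm $1/\sqrt n$. Since $T\geq 0$, the entries of $M^T(M-T)$ are at most $1/n$, and each row has at most $\beta^2n$ positive entries. The positive part of each row thus has norm at most $\beta/\sqrt n$. For $X\geq0$, this gives
\[
\ip{M-T}{MX}=\ip{M^T(M-T)}{X}\leq\frac{\beta}{\sqrt n}\sum_l\|X(l,:)\|_2 .
\]
In the symmetric case, transposition gives the analogous bound for $YM$. Hence, if $Y=0$ or if $M$ and $T$ are symmetric, $F=MX+YM$ satisfies
\[
\phi(M,F)=2\ip{T}{F}-\|F\|_F^2+2\ip{M-T}{F}\leq\|T\|_F^2+2\beta\,\nu(X,Y).
\]

It remains to check that $\nu(X,Y)\leq s$ when the weights are optimal for a set of at most $s$ anchors. In that case $F$ is the projection of $M$ onto a finitely generated cone, so $\|F\|_F\leq1$. We have $0\leq M(:,l)X(l,:)\leq F$ entrywise, so $\|X(l,:)\|_2\leq\sqrt n$. In the symmetric case, the columns of $Y$ satisfy the same bound. At most $s$ of these rows and columns are nonzero.
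\end{proof}

\subsection{Matrices that are almost entirely missed}

Our first matrix records the intersection sizes of a family of nearly disjoint sets. Its order is polynomial in $r$ and $s$.

\begin{property}[Intersection matrix]\label{prop:poly}
If $\delta\leq1/30$, there is a symmetric matrix $M$ of order at most $(rs)^8$ with $\rank_+(M)\leq r$ and $\phi_s(M)\leq125\,\delta$.
\end{property}
\begin{proof}
Let $t=\lceil6\tau\rceil\leq7\tau$ and $\delta'=(t^2/r)^{1/3}$, so that $\delta'\leq7^{2/3}\delta\leq1/8$. Let $d=\lceil(rt)^{1/3}\rceil$. Then
\[
t/d\leq\delta'\leq d^2/r\leq4\delta'\leq 1/2 .
\]
In particular $r/d\geq2$, and Bertrand's postulate gives a prime $q$ with $r/(2d)\leq q\leq r/d$. The ratio $\mu=d/q$ satisfies
\begin{equation}\label{eq:mu}
t/d\leq\mu\leq8\delta'\leq1.
\end{equation}
Since $d\leq q$, we can fix a set $D$ of $d$ elements of the field $\mathbb F_q$. Index the rows and columns by the $n=q^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_q$, and let
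\[
M(x,y)=|\{i\in D: x(i)=y(i)\}|=\sum_{i\in D}\sum_{\alpha\in\mathbb F_q}\one[x(i)=\alpha]\,\one[y(i)=\alpha].
\]
This shows that $\rank_+(M)\leq dq\leq r$. Moreover $q\leq r\leq 2dq\leq q^3$, so $(rs)^2\leq n\leq(rs)^8$.

The values of a uniformly random $x$ at two distinct points are independent and uniform. Hence each column of $M$ has mean $\mu$, and
\[
\frac1n\ip{M(:,y)}{M(:,y')}=\frac{d(d-1)}{q^2}+\frac{M(y,y')}{q}.
\]
For $y=y'$, this value is independent of $y$ and is at least $\mu$. For $y\neq y'$, we have $M(y,y')\leq t$, so the value is at most $\mu^2+\mu t/d\leq2\mu^2$ by~\eqref{eq:mu}. Therefore $T=2\mu J$ is a $\beta$-certificate with $\beta=n^{-1/2}\leq1/(rs)$ and $\gamma\leq4\mu$. Lemma~\ref{lem:cert} yields
\[
\phi_s(M)\leq32\delta'+2/r\leq34\delta'\leq125\,\delta.\qedhere
\]
\end{proof}

\subsection{The barrier at one third}

Let $0<p<1$ and let $d\geq1$ be such that $pd$ is an integer. Index the rows and columns by the pairs $(a,A)$, where $a\in[d]$ and $A\subseteq[d]$ has $pd$ elements. The \emph{index matrix} is
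\begin{equation}\label{eq:index}
M\big((a,A),(b,B)\big)=\one[b\in A]+\one[a\in B].
\end{equation}
It is symmetric. Since $\one[b\in A]=\sum_{k}\one[k\in A]\one[b=k]$, and similarly for the second term, $\rank_+(M)\leq2d$. Intuitively, averaging the columns with a given $b$ recovers the first term of~\eqref{eq:index}, and averaging rows recovers the second. However, each average also contains a constant background, which nonnegative weights cannot subtract.

Let $n$ be the order of $M$. In a uniformly random row, $a$ and $A$ are independent. Hence each column has mean $2p$ and mean square $2p+2p^2$, and
\begin{equation}\label{eq:gram}
\frac1n\ip{M(:,(b,B))}{M(:,(b',B'))}=\Pr(b,b'\in A)+2p^2+\frac{|B\cap B'|}{d}\leq p+2p^2+\frac{|B\cap B'|}{d}.
\end{equation}
For fixed $B$, uniformly random $B'$ and $u>0$, Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
\begin{equation}\label{eq:hoeff}
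\Pr\big(|B\cap B'|>(p+u)\,pd\big)\leq e^{-2u^2pd}.
\end{equation}

\begin{property}[Index matrix]\label{prop:third}
Let $r\geq10$, and let $M$ be the index matrix with $p=1/5$ and $d=5\lfloor r/10\rfloor$. Then $\rank_+(M)\leq r$ and, for every $\eta>0$,
\[
\phi_s(M)\leq\frac89+\eta+2s\,e^{-\eta^2r/5}.
\]
\end{property}
\begin{proof}
We may assume $\eta\leq1$. Let $\theta=4/5+\eta$ and $T=(2M+\theta J)/3$, so that $M-T=(M-\theta J)/3$. By~\eqref{eq:gram}, the certificate inequality holds for the columns $(b,B)$ and $(b',B')$ whenever
\[
\frac7{25}+\frac{|B\cap B'|}{d}\leq\frac25\,\theta,
\qquad\text{that is,}\qquad |B\cap B'|\leq(p+2\eta)\,pd .
\]
By~\eqref{eq:hoeff} and $d\geq r/4$, $T$ is a $\beta$-certificate with $\beta=e^{-4\eta^2d/5}\leq e^{-\eta^2r/5}$. The entries of $M$ have mean $2/5$ and mean square $12/25$, so
\[
\gamma=\frac{25}{12}\cdot\frac19\Big(\frac{48}{25}+\frac85\theta+\theta^2\Big)
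=\frac89+\frac{25}{108}\Big(\frac{16}5\eta+\eta^2\Big)\leq\frac89+\eta .
\]
We conclude with Lemma~\ref{lem:cert}.
\end{proof}

\subsection{Consequences for the convex model}

For a matrix with constant row sums and constant column sums, the convex model of~\cite{PG} minimizes $\tr(X)+\tr(Y)$ subject to a bound on $\|M-MX-YM\|_F$ and to
\begin{equation}\label{eq:convex}
0\leq X(l,j)\leq X(l,l)\leq1,\qquad 0\leq Y(i,l)\leq Y(l,l)\leq1\qquad\text{for all }i,j,l.
\end{equation}
Both matrices above are of this type, and~\eqref{eq:convex} implies $\nu(X,Y)\leq\tr(X)+\tr(Y)$. By~\eqref{eq:cert}, the bounds of Properties~\ref{prop:poly} and~\ref{prop:third} therefore hold for all fractional solutions with $\tr(X)+\tr(Y)\leq s$, before any rounding. In particular, we have the following.

\begin{property}[Exponential trace]
Let $M$ be as in Property~\ref{prop:third} and let $0<\zeta\leq1/3$. If $(X,Y)$ satisfies~\eqref{eq:convex} and $\|M-MX-YM\|_F\leq(\frac13-\zeta)\|M\|_F$, then
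\[
\tr(X)+\tr(Y)\geq\frac{\zeta}{12}\,e^{\zeta^2r/180}.
\]
\end{property}
\begin{proof}
The explained fraction is at least $1-(\frac13-\zeta)^2\geq\frac89+\frac\zeta3$. Apply~\eqref{eq:cert} to the certificate of Property~\ref{prop:third} with $\eta=\zeta/6$.
\end{proof}

\subsection{Comparison with separable NMF}

Approximations that use a single side face stronger obstructions.

\begin{property}[One-sided approximations]\label{prop:oneside}
\leavevmode
\begin{enumerate}
\item[(a)] There is a matrix $M$ with $\rank_+(M)\leq r$ and $\phi_s^{\col}(M)\leq75\sqrt{\ln(rs)/r}$.
\item[(b)] The index matrix satisfies $\phi_s^{\col}(M)=\phi_s^{\col}(M^T)\leq\frac12+4p+2s\,e^{-4p^3d}$.
\end{enumerate}
\end{property}
\begin{proof}
(a) Let $\ell=\ln(rs)$. We may assume $\ell\leq r$. Let $q=\lfloor\sqrt{r/\ell}\rfloor\in[r]$ and $d=\lfloor r/q\rfloor$, so that $2d/q\geq r/q^2\geq\ell$. Define $M((i,\alpha),y)=\one[y_i=\alpha]$ for $(i,\alpha)\in[d]\times[q]$ and $y\in[q]^d$. This matrix has at most $r$ rows, and each column has $d$ ones.

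The inner product $Z$ of a fixed column with a uniformly random one is binomial with parameters $d$ and $1/q$. Since $\E\, e^Z\leq e^{(e-1)d/q}$, Markov's inequality gives $\Pr(Z>6d/q)\leq e^{-4d/q}\leq(rs)^{-2}$. Thus $T=(6/q)J$ is a certificate with $\beta=1/(rs)$ and $\gamma=36/q$. Lemma~\ref{lem:cert} gives $\phi_s^{\col}(M)\leq72\sqrt{\ell/r}+2/r\leq75\sqrt{\ell/r}$.

(b) Let $T((a,A),(b,B))=\one[b\in A]+2p$. Then
\[
\frac1n\ip{M(:,(b,B))}{(M-T)(:,(b',B'))}=\frac{|B\cap B'|}{d}-3p^2 .
\]
By~\eqref{eq:hoeff} with $u=2p$, $T$ is a certificate with $\beta=e^{-4p^3d}$. Also $\gamma=(p+8p^2)/(2p+2p^2)\leq\frac12+4p$, and Lemma~\ref{lem:cert} applies.
\end{proof}

\section{Sampling Algorithm for GS-NMF}\label{sec:algo}

In this section, we show that the matrices above are essentially the worst possible. The anchors are chosen by Algorithm~\ref{algo}, a two-sided version of the sampling rule of~\cite{FKV}. The algorithm does not use $r$ or a factorization of $M$; these only appear in the analysis. We denote by $\bar\phi_s(M)$ the expected fraction of $M$ explained by its output, so that $0\leq\bar\phi_s(M)\leq\phi_s(M)$.

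\begin{algorithm}[h]
\caption{Squared-norm sampling of columns and rows\label{algo}}
\begin{algorithmic}[1]
\REQUIRE A nonzero matrix $M\in\R_+^{m\times n}$, and a number $s$ of anchors.
\ENSURE An approximation of the form~\eqref{eq:gs} with $|\K_1|+|\K_2|\leq s$.
\STATE Make $s$ independent draws. Each gives column $j$ with probability $\|M(:,j)\|_2^2/(2\|M\|_F^2)$, or row $i$ with probability $\|M(i,:)\|_2^2/(2\|M\|_F^2)$.
\STATE Let $\K_1$ and $\K_2$ be the sets of columns and rows drawn.
\STATE Compute optimal weights $P_1,P_2\geq0$ by nonnegative least squares.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
For all $X\in\R_+^{n\times n}$ and $Y\in\R_+^{m\times m}$,
\[
\bar\phi_s(M)\geq\phi(M,MX+YM)-\frac2s\big(\|X\|_F^2+\|Y\|_F^2\big).
\]
If $Y=0$, the right-hand side is also a lower bound on $\phi_s^{\col}(M)$.
\end{lemma}
\begin{proof}
For a single draw, let $G$ be $M(:,j)X(j,:)$ if it gives column $j$, or $Y(:,i)M(i,:)$ if it gives row $i$, divided in both cases by the probability of that outcome. Then
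\[
\E\, G=MX+YM,\qquad \E\|G\|_F^2\leq2\|M\|_F^2\big(\|X\|_F^2+\|Y\|_F^2\big).
\]
The average $F$ of the $s$ independent copies of $G$ is feasible in Step~3, and
$\E\|M-F\|_F^2\leq\|M-\E\, G\|_F^2+\E\|G\|_F^2/s$. If $Y=0$, then $F$ uses only columns.
\end{proof}

\subsection{Splitting an NMF between columns and rows}

A nonzero matrix $L$ with $\rank_+(L)\leq r$ can be written as
\begin{equation}\label{eq:nmf}
L=\sum_{k=1}^rc_kw_kh_k^T,\qquad c_k\geq0,\quad w_k,h_k\geq0,\quad\|w_k\|_2=\|h_k\|_2=1 .
\end{equation}
The terms have nonnegative inner products, so $\sum_kc_k^2\leq\|L\|_F^2$ and, as in~\cite{FP},
\begin{equation}\label{eq:nuc}
\sum_kc_k\leq\sqrt r\,\|L\|_F .
\end{equation}
The cost of clustering the columns of $L$ will be governed by $\|\sum_kc_kh_k\|_2^2$, which can be as large as $r\|L\|_F^2$. The next lemma lowers $r$ to $\sqrt r$ by sharing each term between the two sides.

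\begin{lemma}[Splitting]\label{lem:split}
Given~\eqref{eq:nmf}, there exist $x,y\in\R^r_+$ with $x+y=c$ such that $v=\sum_kx_kh_k$ and $u=\sum_ky_kw_k$ satisfy
\[
\|u\|_2^2+\|v\|_2^2\leq\tfrac12\sqrt r\,\|L\|_F\|L\|_2,
\]
where $\|L\|_2$ is the largest singular value of $L$.
\end{lemma}
\begin{proof}
Choose $x,y\geq 0$ with $x+y=c$ to minimize $f=\|u\|_2^2+\|v\|_2^2$, and let
\[
z_k=\min\{\ip{h_k}{v},\ip{w_k}{u}\}\geq0.
\]
If $x_k>0$, then $\ip{h_k}v=z_k$; otherwise, moving a little weight from $x_k$ to $y_k$ would decrease $f$. In the same way, $y_k>0$ implies $\ip{w_k}u=z_k$. Therefore
\[
f=\sum_k\big(x_k\ip{h_k}v+y_k\ip{w_k}u\big)=\sum_kc_kz_k .
\]
On the other hand,
\[
\sum_kc_kz_k^2\leq\sum_kc_k\ip{w_k}u\ip{h_k}v=u^TLv\leq\tfrac12\|L\|_2\,f .
\]
The Cauchy--Schwarz inequality gives $f^2\leq\frac12\|L\|_2\,f\sum_kc_k$, and we conclude with~\eqref{eq:nuc}.
\end{proof}

We call \emph{cluster projection} an orthogonal projection matrix with nonnegative entries. Its squared Frobenius norm equals its rank. For an integer $t\geq1$, let
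\[
N_t=\binom{r+t-1}{t}\leq\min\{r^t,\,2^{r+t}\}
\]
be the number of multisets of $t$ elements of $[r]$.

\begin{lemma}[Clustering]\label{lem:cluster}
Let $L$ be as in~\eqref{eq:nmf} and let $t\geq1$. There is a random matrix $\tilde L$ with
\[
\E\,\tilde L=L,\qquad\E\|\tilde L-L\|_F^2\leq\frac{\sqrt r}{2t}\|L\|_F\|L\|_2,
\]
such that each realization satisfies $(I-Y)\tilde L(I-X)=0$ for some cluster projections $X,Y$ of rank at most $N_t$. We can require $Y=0$ if the variance bound is replaced by $r\|L\|_F^2/t$.
\end{lemma}
\begin{proof}
Take $x,y,u,v$ from Lemma~\ref{lem:split}. Let $L_1=\sum_kx_kw_kh_k^T$ and $L_2=\sum_ky_kw_kh_k^T$. We apply Maurey's method to the columns of $L_1$. For each $j$ with $v(j)>0$, draw $t$ independent indices $k_1,\dots,k_t$, where $k$ has probability $x_kh_k(j)/v(j)$, and set
\[
\tilde L_1(:,j)=\frac{v(j)}t\,(w_{k_1}+\dots+w_{k_t}).
\]
If $v(j)=0$, then $L_1(:,j)=0$, and we set $\tilde L_1(:,j)=0$. Since the $w_k$ are unit vectors, $\E\,\tilde L_1=L_1$ and $\E\|\tilde L_1-L_1\|_F^2\leq\|v\|_2^2/t$.

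Partition the support of $v$ into at most $N_t$ nonempty classes $\Gamma$, according to the multiset drawn. Let $v_\Gamma$ be equal to $v$ on $\Gamma$ and to zero elsewhere. The vectors $v_\Gamma$ have disjoint supports, and each row of $\tilde L_1$ lies in their span. Hence $X=\sum_\Gamma v_\Gamma v_\Gamma^T/\|v_\Gamma\|_2^2$ is a cluster projection with $\tilde L_1X=\tilde L_1$.

The same construction, applied independently to the rows of $L_2$, gives $\tilde L_2$ and $Y$ with $Y\tilde L_2=\tilde L_2$ and variance at most $\|u\|_2^2/t$. Take $\tilde L=\tilde L_1+\tilde L_2$. For the last claim, use $x=c$ and $y=0$ instead; then $\|v\|_2^2\leq r\|L\|_F^2$ by~\eqref{eq:nuc}.
\end{proof}

\subsection{Explaining eight ninths}

The equation $(I-Y)M(I-X)=0$ reads $M=MX+YM-YMX$. The last term has the wrong sign for GS-NMF, and the constant $1/3$ is the price of doing without it.

\begin{lemma}\label{lem:third}
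Let $\|M\|_F=1$, let $X,Y$ be orthogonal projections, and let $\rho=\|(I-Y)M(I-X)\|_F^2$. Then
\[
\phi\big(M,\tfrac23(MX+YM)\big)=\tfrac89(1-\rho)\qquad\text{and}\qquad\|MX\|_F^2+\|YM\|_F^2\geq1-\rho .
\]
\end{lemma}
\begin{proof}
The four matrices
\[
M_{11}=YMX,\quad M_{10}=YM(I-X),\quad M_{01}=(I-Y)MX,\quad M_{00}=(I-Y)M(I-X)
\]
are pairwise orthogonal and sum to $M$. We have $MX=M_{11}+M_{01}$ and $YM=M_{11}+M_{10}$, which gives the inequality. Moreover
\[
M-\tfrac23(MX+YM)=\tfrac13(M_{10}+M_{01}-M_{11})+M_{00}
\]
has squared norm $(1-\rho)/9+\rho$.
\end{proof}

The next guarantee holds for every nonnegative matrix, whatever its rank.

\begin{property}[Comparison with an arbitrary NMF]\label{prop:large}
Let $M\neq0$ be nonnegative, let $\rank_+(L)\leq r$, and let $\psi=\phi(M,L)$. For every integer $t\geq1$,
\begin{align}
\bar\phi_s(M)&\geq\frac89\,\psi-\frac{\sqrt r}{2t}-\frac{2N_t}s,\label{eq:a}\\
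\max\{\phi_s^{\col}(M),\phi_s^{\col}(M^T)\}&\geq\frac12\,\psi-\frac{\sqrt r}{4t}-\frac{2N_t}s,\label{eq:b}\\
\phi_s^{\col}(M)&\geq\psi-\frac rt-\frac{2N_t}s.\label{eq:c}
\end{align}
\end{property}
\begin{proof}
We may assume $\psi>0$ and $\|M\|_F=1$. Replacing $L$ by its multiple closest to $M$ does not decrease $\psi$, so we may also assume $\|L\|_F\leq1$. The matrix of Lemma~\ref{lem:cluster} satisfies
\[
\E\|M-\tilde L\|_F^2\leq1-\psi+\frac{\sqrt r}{2t}.
\]
Fix a realization that meets this bound, with its projections $X$ and $Y$. Since
\begin{equation}\label{eq:rho}
\rho=\|(I-Y)(M-\lambda\tilde L)(I-X)\|_F^2\leq\|M-\lambda\tilde L\|_F^2\qquad\text{for every }\lambda\in\R,
\end{equation}
we obtain $1-\rho\geq\psi-\sqrt r/(2t)$.

Lemma~\ref{lem:sample} applied to $(\frac23X,\frac23Y)$, together with Lemma~\ref{lem:third}, now gives~\eqref{eq:a}. By Lemma~\ref{lem:third} again, one of $\phi(M,MX)=\|MX\|_F^2$ and $\phi(M,YM)=\|YM\|_F^2$ is at least $(1-\rho)/2$. Applying Lemma~\ref{lem:sample} to $M$ and $(X,0)$, or to $M^T$ and $(Y,0)$, gives~\eqref{eq:b}. Finally, the version of Lemma~\ref{lem:cluster} with $Y=0$ yields $\phi(M,MX)=1-\rho\geq\psi-r/t$, and Lemma~\ref{lem:sample} gives~\eqref{eq:c}.
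\end{proof}

\subsection{A guarantee for any number of anchors}

Property~\ref{prop:large} is informative only when $t$ is at least of order $\sqrt r$. For matrices with an exact NMF, the splitting also gives the right bound for all smaller values of $s$.

\begin{property}[Any number of anchors]\label{prop:any}
If $M\neq0$ and $\rank_+(M)\leq r$, then
\[
\bar\phi_s(M)\geq\frac1{108}\min\{s/r,\ \delta,\ 1\}.
\]
\end{property}
\begin{proof}
Let $\|M\|_F=1$ and $\sigma=\|M\|_2\leq 1$, and write $L=M$ as in~\eqref{eq:nmf}. Suppose that $X\geq0$ is symmetric with eigenvalues in $[0,1]$, and that $a=\ip M{MX}>0$. Then $\|MX\|_F^2\leq a$. Applying Lemma~\ref{lem:sample} to $(\lambda X,0)$ and optimizing over $\lambda\geq0$ gives
\begin{equation}\label{eq:star}
\bar\phi_s(M)\geq\frac{a^2}{a+2\|X\|_F^2/s}.
\end{equation}
Since $\bar\phi_s(M)=\bar\phi_s(M^T)$, we may transpose $M$ before using~\eqref{eq:star}. Let us first show that
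\begin{equation}\label{eq:sigma}
\bar\phi_s(M)\geq\frac1{108}\min\Big\{\frac sr,\ \frac{\tau}{\sigma\sqrt r},\ 1\Big\}.
\end{equation}

\emph{Case $\tau<6$.} Take $x,y,u,v$ from Lemma~\ref{lem:split}, and let $g_k=w_k^TMh_k$. We have $\sum_k(x_k+y_k)g_k=\|M\|_F^2=1$. After transposing if necessary, $\sum_kx_kg_k\geq1/2$. Define
\[
\omega_k=\frac{x_k^2}{x_k\ip{h_k}v+1/s},\qquad X=\sum_k\omega_kh_kh_k^T .
\]
The matrix $X$ is nonnegative and positive semidefinite, and its rows and columns outside the support of $v$ are zero. Since $\omega_k\ip{h_k}v\leq x_k$, we have $Xv\leq v$ entrywise. Hence the spectral radius of $X$ is at most one.

Here $a=\sum_k\omega_k\|Mh_k\|_2^2$. The vectors $w_l$ have nonnegative inner products, so $\|Mh_k\|_2^2\geq\sum_lc_l^2\ip{h_l}{h_k}^2$. Together with $\omega_l\leq sc_l^2$, this gives
\[
\|X\|_F^2=\sum_{k,l}\omega_k\omega_l\ip{h_k}{h_l}^2\leq sa .
\]
By the Cauchy--Schwarz inequality and $0\leq g_k\leq\|Mh_k\|_2$,
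\[
\frac14\leq\Big(\sum_k\omega_kg_k^2\Big)\sum_k\Big(x_k\ip{h_k}v+\frac1s\Big)
\leq a\Big(\|v\|_2^2+\frac rs\Big)\leq a\Big(\frac{\sigma\sqrt r}2+\frac rs\Big).
\]
Thus~\eqref{eq:star} gives $\bar\phi_s(M)\geq a/3\geq\frac1{18}\min\{s/r,\,1/(\sigma\sqrt r)\}$. As $\tau<6$, this implies~\eqref{eq:sigma}.

\emph{Case $\tau\geq6$.} Let $t=\lfloor\tau\rfloor-2$, so that $t\geq\tau/2$ and $N_t\leq r^t\leq s/r$. Let $V=\sigma\sqrt r/(2t)$ and $\lambda=1/(1+V)$. The matrix of Lemma~\ref{lem:cluster} satisfies
\[
\E\|M-\lambda\tilde L\|_F^2\leq(1-\lambda)^2+\lambda^2V=1-\lambda .
\]
As in~\eqref{eq:rho}, some realization has $1-\rho\geq\lambda$. By Lemma~\ref{lem:third}, after transposing if necessary,
\[
a=\|MX\|_F^2\geq\frac\lambda2=\frac1{2+\sigma\sqrt r/t}\geq\frac1{2r}.
\]
Hence $2\|X\|_F^2/s\leq2/r\leq4a$, and~\eqref{eq:star} gives $\bar\phi_s(M)\geq a/5\geq\frac1{30}\min\{1,\,\tau/(\sigma\sqrt r)\}$. This completes the proof of~\eqref{eq:sigma}.

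If $\sigma^2\leq\delta$, then $\tau/(\sigma\sqrt r)=\delta^{3/2}/\sigma\geq\delta$, and the property follows from~\eqref{eq:sigma}. If $\sigma^2>\delta$, let $h$ be a nonnegative unit eigenvector of $M^TM$ for the eigenvalue $\sigma^2$; it exists by the Perron--Frobenius theorem. With $X=hh^T$,~\eqref{eq:star} gives
\[
\bar\phi_s(M)\geq\frac{\sigma^4}{\sigma^2+2/s}\geq\frac13\min\{\delta,\,s\delta^2\}\geq\frac13\min\{\delta,\,s/r\},
\]
because $\delta^2\geq r^{-2/3}\geq 1/r$.
\end{proof}

\section{Worst-Case Compression of GS-NMF}\label{sec:main}

We can now put the bounds together. Recall that $\tau$ and $\delta$ are defined in~\eqref{eq:tau}.

\begin{theorem}[Explained fraction]\label{th:all}
For all $r\geq2$ and $s\geq1$,
\[
\frac1{108}\min\Big\{\frac sr,\ \delta,\ 1\Big\}\leq\Phi(r,s)\leq\min\Big\{\frac sr,\ 125\,\delta,\ 1\Big\}.
\]
Algorithm~\ref{algo} attains the lower bound in expectation.
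\end{theorem}
\begin{proof}
The lower bound is Property~\ref{prop:any}. The bound $125\,\delta$ is Property~\ref{prop:poly} if $\delta\leq1/30$, and is trivial otherwise. For $M=I_r$, the matrix~\eqref{eq:gs} has $F(i,i)=0$ for all $i\notin\K_1\cup\K_2$, so $\phi_s(I_r)\leq s/r$.
\end{proof}

\begin{theorem}[Plateau at eight ninths]\label{th:plateau}
For all $r\geq2$ and $s\geq1$,
\[
\frac89-\frac{4\sqrt r\,\ln r}{\ln(rs)}-\frac2r\;\leq\;\Phi(r,s)\;\leq\;\frac89+3\sqrt{\frac{\ln(rs)}r}.
\]
Algorithm~\ref{algo} attains the lower bound in expectation.
\end{theorem}
\begin{proof}
The lower bound equals $8/9-4\sqrt r/\tau-2/r$, which is negative if $\tau<6$. For $\tau\geq6$, use~\eqref{eq:a} with $L=M$ and $t=\lfloor\tau\rfloor-2\geq\tau/2$, for which $N_t\leq s/r$.

The upper bound exceeds one if $r<10$. For $r\geq10$, Property~\ref{prop:third} with $\eta=\sqrt{5\ln(rs)/r}$ gives $\Phi(r,s)\leq8/9+\eta+2/r$, and $2/r\leq(3-\sqrt5)\sqrt{\ln(rs)/r}$.
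\end{proof}

\begin{theorem}[Number of anchors]\label{th:number}
Fix $0<\epsilon<1$. Let $S(r)$ be the smallest $s$ such that every nonzero matrix of nonnegative rank at most $r$ has an approximation~\eqref{eq:gs} with at most $s$ anchors and relative Frobenius error at most $\epsilon$. Define $S_{\mathrm{side}}(r)$ in the same way with the restriction that $\K_1$ or $\K_2$ is empty, and $S_{\col}(r)$ with the restriction that $\K_2$ is empty. As $r\to\infty$, with constants depending on $\epsilon$,
\[
\ln S(r)=\begin{cases}\Theta(r)&\text{if }\epsilon<1/3,\\ \Theta(\sqrt r\ln r)&\text{if }\epsilon>1/3,\end{cases}
\qquad
\ln S_{\mathrm{side}}(r)=\begin{cases}\Theta(r)&\text{if }\epsilon<1/\sqrt2,\\ \Theta(\sqrt r\ln r)&\text{if }\epsilon>1/\sqrt2,\end{cases}
\]
and $\ln S_{\col}(r)=\Theta(r)$.
\end{theorem}
\begin{proof}
We have $S\leq S_{\mathrm{side}}\leq S_{\col}$, and the fraction to be explained is $1-\epsilon^2$.

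For the upper bounds, apply Property~\ref{prop:large} with $L=M$ and $s=CN_t$, where $C$ is a large enough integer depending on $\epsilon$. With $t=Cr$ and $N_t\leq2^{r+t}$,~\eqref{eq:c} gives $\ln S_{\col}=O(r)$. Now take $t=\lceil C\sqrt r\rceil$ and use $N_t\leq r^t$. Then~\eqref{eq:a} gives $\ln S=O(\sqrt r\ln r)$ if $1-\epsilon^2<8/9$, and~\eqref{eq:b} gives $\ln S_{\mathrm{side}}=O(\sqrt r\ln r)$ if $1-\epsilon^2<1/2$.

For the lower bounds, Theorem~\ref{th:all} with $s=S(r)$ forces $125\,\delta\geq1-\epsilon^2$. Hence $\tau=\Omega(\sqrt r)$, that is, $\ln S=\Omega(\sqrt r\ln r)$. If $\epsilon<1/3$, Theorem~\ref{th:plateau} gives $\ln S=\Omega(r)$. Property~\ref{prop:oneside}(a) gives $\ln S_{\col}=\Omega(r)$. Finally, if $\epsilon<1/\sqrt2$, fix an integer $q\geq 2$ with $1/2+4/q<1-\epsilon^2$. Property~\ref{prop:oneside}(b) with $p=1/q$ and $d=q\lfloor r/(2q)\rfloor$ gives $\ln S_{\mathrm{side}}=\Omega(r)$.
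\end{proof}

These theorems have the following consequences for the methods of~\cite{PG}.
\begin{itemize}
\item The experiments of~\cite{PG} compare $s=r$ anchors with an NMF of rank $r$. In this setting, there are matrices of polynomial size on which NMF is exact, while every selection of anchors explains only a fraction $O(r^{-1/3})$. Using $r^{100}$ anchors changes this worst case by a constant factor only.
\item The freedom to use rows helps even in the worst case. With $r$ anchors, GS-NMF always explains a fraction $\Omega(r^{-1/3})$ of a matrix of nonnegative rank $r$, whereas columns alone may explain only $O(\sqrt{\ln r/r})$.
\item Mixing the two sides is stronger than running a separable method on $M$ and on $M^T$ and keeping the better result. With subexponentially many anchors, the best guaranteed error tends to $1/3$ in the first case and to $1/\sqrt2$ in the second.
\item No selection rule, including exhaustive search, improves the worst-case explained fraction of Algorithm~\ref{algo} by more than a constant factor. On the plateau, the possible improvement tends to zero. Better guarantees therefore require further assumptions on the data, such as generalized separability itself.
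\end{itemize}

\section{Conclusion}

We have determined how well GS-NMF can approximate a matrix that is only known to have nonnegative rank at most $r$. The worst-case explained fraction grows like $s/r$ up to $s=r^{2/3}$, and then stays of order $r^{-1/3}$ for all polynomial values of $s$. It reaches a constant when $\ln s$ is of order $\sqrt r\ln r$. It then levels off at $8/9$, and passing this value by a fixed amount takes exponentially many anchors.

These are worst-case statements, aimed at large $r$, and we did not optimize the constants in Theorem~\ref{th:all}. Two questions remain open. The first is the number of anchors needed at the critical error $\epsilon=1/3$. The second is whether the guarantees of Section~\ref{sec:algo} hold with the usual rank in place of the nonnegative rank; our proofs rely on the nonnegativity of the factors.

\end{document}
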